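# A sharp trade-off between binary variables and size in relaxations of separable nonconvex MIQCQP problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The *p*-Lagrangian relaxation replaces each nonconvex scenario subproblem by a mixed-integer program with one binary variable for every digit of every discretised variable. It approximates each quadratic term pointwise, although a Lagrangian bound depends only on optimal values. This paper determines, to leading order, how much can be saved by requiring only accurate values. We consider $S$ scenarios with $n$ box-constrained variables each, and relaxations with $k$ binary variables and $m$ linear inequalities that are fixed in advance and give the optimal value of every normalised quadratic objective to within $\varepsilon$. For every $\eta>0$ there is a constant $C$ such that $k/S+\log_2(m+1)\ge(\frac12-\eta)\,n\log_2(1/\varepsilon)$ whenever $n\ge C$ and $\varepsilon\le n^{-C}$. The constant $\frac12$ is best possible along the whole trade-off between $k$ and $m$. The bound persists when second-order cone constraints are allowed. The same argument shows, in the same range of $n$ and $\varepsilon$, that lifted polyhedral approximations of the semidefinite cone of order $n+1$ need $\varepsilon^{-(1/2-\eta)n}$ inequalities, which nearly matches a plain net.

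**Keywords** Lagrangian decomposition · Multiparametric disaggregation · Nonconvex quadratic programs · Extended formulations · Nonnegative factorisation

## 1 Introduction

We study the number of binary variables needed to relax separable nonconvex mixed-integer quadratically constrained quadratic programming (MIQCQP) problems. For a lower bound it suffices to treat the simplest member of this class,

$$
\text{BQP}:\quad \max.\ \sum_{s=1}^S\Big(\sum_{i=1}^n C_i^s y_i^s+\sum_{i,j=1}^n Q_{i,j}^s y_i^s y_j^s\Big)\qquad \text{s.t.: } y^s\in[-1,1]^n,\ s=1,\dots,S, \tag{1}
$$

where $S$ is the number of scenarios and $n$ is the number of continuous variables per scenario.

A standard way to bound such problems is to expand the variables in digits. Castro [14] developed the normalised multiparametric disaggregation technique for this purpose, and Andrade et al. [2] gave a more compact reformulation (RNMDT). For dense matrices and a precision parameter $p<0$, it uses $Sn|p|$ binary variables and represents each product to within $2^p$. Beach et al. [6, 7] obtained the same order of error with half as many digits, by exploiting squares or by discretising both factors.

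Andrade et al. [1] combined RNMDT with Lagrangian decomposition to obtain the *p*-Lagrangian relaxation, which Belyak and Oliveira [8] embedded in a branch-and-bound method. The growth in the number of binary variables is identified in [1] as a main computational obstacle.

The Lagrangian setting suggests that this growth might be avoidable. One relaxation is solved for many multipliers, and the bound depends only on its optimal values. Hence only its convex hull has to be accurate, and convex hulls can be much cheaper than graphs. Ben-Tal and Nemirovski [9] showed that a disc can be approximated to within $\varepsilon$ using $O(\log(1/\varepsilon))$ inequalities and no binary variables.

The published lower bounds known to us leave this possibility open. The midpoint argument of Lubin et al. [21] concerns pointwise accuracy. Braun et al. [10] proved bounds exponential in the dimension for linear approximations of a spectrahedron. Fawzi [17] proved a bound $\exp(c\sqrt n)$ for the semidefinite cone at constant accuracy. Cevallos et al. [15] and Schade et al. [23] bounded the number of integer variables in small formulations of combinatorial polytopes. None of these hull bounds grows indefinitely as $\varepsilon\to0$.

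This paper proves that every relaxation of BQP with $k$ binary variables and $m$ inequalities, whose optimal values are $\varepsilon$-accurate for all objectives, satisfies

$$
\frac kS+\log_2(m+1)\ \ge\ \Big(\frac12-\eta\Big)\,n\log_2\frac1\varepsilon . \tag{2}
$$

Here $\eta>0$ is arbitrary, $n\ge C(\eta)$ and $\varepsilon\le n^{-C(\eta)}$. The constant $\frac12$ is attained. Thus, for relaxations of size $\varepsilon^{-o(n)}$, accurate values require asymptotically as many binary variables as accurate products, and sharing binary variables between scenarios gives no leading-order saving.

The proof starts from the factorisation principle of Yannakakis [24] and measures factorisations by information, following Braverman and Moitra [12] and Braun and Pokutta [11]. It borrows the four-corner and direct-sum viewpoints of communication complexity [4, 5], and the decomposition of entropy over scales used in fractal geometry [19]. The main new step is Proposition 10. It shows that the two sides of a factorisation can rarely both be spread out at complementary scales along random directions, and it is the source of the sharp constant.

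Section 2 gives definitions and auxiliary facts. Section 3 constructs relaxations that attain the trade-off, and Sect. 4 proves (2). Section 5 derives the consequences for the *p*-Lagrangian relaxation and for conic formulations. Section 6 discusses limitations.

## 2 Background

Let $\Gamma=\{(y,w): y\in[-1,1]^n,\ w=yy^\top\}$.

**Definition 1** A *$(k,m)$-relaxation* is a system of $m$ linear inequalities and any number of linear equations, with arbitrary real coefficients. Its variables are $(y^s,w^s)_{s=1}^S$, any number of auxiliary continuous variables, and $k$ binary variables. The projection $R$ of its feasible set onto $(y^s,w^s)_{s=1}^S$ must contain $\Gamma^S$. The relaxation is *$\varepsilon$-accurate* if

$$
\sup_R\ \big(\langle C^s,y^s\rangle+\langle Q^s,w^s\rangle\big)\ \le\ \max_\Gamma\ \big(\langle C^s,y\rangle+\langle Q^s,w\rangle\big)+\varepsilon
$$

for every $s$ and all coefficients with $\sum_i|C^s_i|+\sum_{i,j}|Q^s_{i,j}|\le1$.

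A feasible $w^s$ need not be close to $y^s(y^s)^\top$. We use the affine Farkas lemma in the following form.

**Proposition 2** (cf. [24]) *Let a nonempty polyhedron be defined by equations and by $m$ inequalities with slacks $\sigma_1,\dots,\sigma_m$, and put $\sigma_0=1$. Every affine function that is nonnegative on the polyhedron agrees there with $\sum_{i=0}^m v_i\sigma_i$ for some $v_i\ge0$.*

Multipliers and feasible points that depend on parameters will be chosen as semialgebraic, hence Borel, functions of those parameters.

Throughout, $|\cdot|$ is the Euclidean norm, $\log$ is the natural logarithm, $h$ is differential entropy and $I$ is mutual information. We use the chain rule and Gibbs' inequality, $h(\xi)\le-\mathbb E\log\psi(\xi)$ for every probability density $\psi$ [16].

For an integrable function $\varphi\ge0$ on $\mathbb R$, write $\varphi[r;\rho]=\int_{r-\rho}^{r+\rho}\varphi$. Quotients with zero denominator are taken to be zero.

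**Lemma 3** *Let $\rho>0$, let $K\ge1$ be an integer and let $r_0\in\mathbb R$. Then*

$$
\int_{|r-r_0|\le K\rho}\frac{\varphi(r)}{\varphi[r;\rho]}\,dr\le2K. \tag{3}
$$

*If $\varphi$ is the density of a bounded random variable $\xi$, then $\varphi[\xi;\rho]>0$ almost surely, and*

$$
\mathbb E\,\frac{\varphi[\xi;K\rho]}{\varphi[\xi;\rho]}\le2K,\qquad h(\xi)\le\log(2\rho)-\mathbb E\log\varphi[\xi;\rho]. \tag{4}
$$

*Proof* If $r$ lies in an interval of length $\rho$, then $\varphi[r;\rho]$ is at least the mass of that interval. This gives almost sure positivity. It also gives (3), after splitting the range into $2K$ such intervals. Integrating (3) against $\varphi(r_0)\,dr_0$ gives the first part of (4). The second part is Gibbs' inequality for the density $\varphi[\,\cdot\,;\rho]/(2\rho)$. □

**Lemma 4** *Let $e,e'$ be independent uniform unit vectors in $\mathbb R^g$, where $g\ge3$. For Borel functions $f,f'$ with values in $[0,1]$ and a Borel set $T\subseteq\mathbb R$,*

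$$
\Big|\mathbb E\big[f(e)f'(e')\mathbf 1\{\langle e,e'\rangle\in T\}\big]-\mathbb Ef(e)\,\mathbb Ef'(e')\,\mathbb P(\langle e,e'\rangle\in T)\Big|\le g^{-1/2}.
$$

*Proof* By the Funk–Hecke theorem [18], the operator with kernel $\mathbf 1\{\langle e,e'\rangle\in T\}$ acts as a scalar on the spherical harmonics of each degree. Its Hilbert–Schmidt norm is at most one, and each space of positive degree has dimension at least $g$. Its norm on functions of mean zero is therefore at most $g^{-1/2}$. □

### 2.1 Motivating example

Take $n=S=1$, and first require $|w-y^2|\le\varepsilon$ on all of $R$. If $(y,y^2)$ and $(y',y'^2)$ are feasible with the same binary vector, so is their midpoint, whose error is $(y-y')^2/4$. Each binary vector thus serves an interval of length at most $2\sqrt\varepsilon$, and $k\ge\frac12\log_2(1/\varepsilon)$.

Now require only Definition 1. The convex hull of $\Gamma$ is $\{(y,w):y^2\le w\le1\}$, which is described by one second-order cone constraint and one linear inequality. By [9], it has an $\varepsilon$-accurate relaxation with $k=0$ and $m=O(\log(1/\varepsilon))$. All binary variables disappear, so the midpoint argument cannot prove (2). We return to this example in Sect. 4.5.

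## 3 Disaggregation and disjunction

The following construction combines double discretisation [6] with the disjunctive formulation of Balas [3].

**Theorem 5** *Let $0<\varepsilon<1$ and $\ell=1+\lceil\frac12\log_2(1/\varepsilon)\rceil$. For every integer $0\le q\le n\ell$ there is an $\varepsilon$-accurate $(k,m)$-relaxation with*

$$
k=S(n\ell-q),\qquad m=O(S\,2^q n^2\ell).
$$

*Proof* We treat each scenario separately. Write

$$
y_i=\hat y_i+\Delta_i,\qquad \hat y_i=-1+\sum_{l=1}^{\ell}2^{1-l}\beta_{i,l},\qquad \beta_{i,l}\in\{0,1\},\quad 0\le\Delta_i\le2^{1-\ell}.
$$

Then $y_iy_j=\hat y_iy_j+\Delta_i\hat y_j+\Delta_i\Delta_j$. The products in the first two terms each involve a binary variable and a bounded variable, so they can be linearised exactly. Replace the last term by a variable in $[0,4^{1-\ell}]$. This gives a bounded system with $O(n^2\ell)$ inequalities in which $|w_{i,j}-y_iy_j|\le\varepsilon$.

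Choose $q$ of the binary variables. Fixing them in all possible ways, with the others relaxed to $[0,1]$, gives $2^q$ polytopes. The convex hull of their union has a lifted description with $O(2^qn^2\ell)$ inequalities [3]. Impose integrality on the remaining binary variables.

Binary vectors are extreme points of the cube. Hence every feasible point of the new system is a convex combination of feasible points of the first one, and all optimal values are unchanged. □

For every $q$, these relaxations satisfy

$$
\frac kS+\log_2(m+1)\le\frac n2\log_2\frac1\varepsilon+O\big(n+\log(S\ell)\big). \tag{5}
$$

Thus (2) is sharp to leading order along the whole trade-off, provided that $\log S=o(n\log(1/\varepsilon))$.

## 4 The lower bound

**Theorem 6** *For every $\eta>0$ there is a constant $C$ with the following property. If $n\ge C$, $S\ge1$ and $0<\varepsilon\le n^{-C}$, then every $\varepsilon$-accurate $(k,m)$-relaxation satisfies (2).*

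### 4.1 Reformulation as a nonnegative factorisation

Put $d=n-1$, and define

$$
\mathcal X=\{(x,z)\in\mathbb R^d\times\mathbb R:|x|\le1,\ |z|\le1\},\qquad
\mathcal Y=\{(a,b)\in\mathbb R^d\times\mathbb R:|a|\le1,\ |b|\le3\}.
$$

We regard $X=(x,z)$ as a point of the box and $Y=(a,b)$ as a hyperplane. Their *residual* is

$$
t(X,Y)=\langle a,x\rangle-z-b.
$$

**Theorem 7** *For every $\eta>0$ there is a constant $C$ with the following property. If $n\ge C$ and $0<\varepsilon\le n^{-C}$, there exist $\omega>0$ with $40n\varepsilon\le\omega^2\le1$, and a probability law $\nu$ on $\mathcal X$, for which the following holds.*

*Let $X^\circ\sim\nu$, and let $Z$ take finitely many values, with conditional probabilities $P(\beta\mid X^\circ)$. Suppose that nonnegative Borel functions satisfy*

$$
P(\beta\mid X)\,\big(t(X,Y)^2+\omega^2\big)=\sum_{i=0}^m u^\circ_{\beta,i}(X)\,v_{\beta,i}(Y) \tag{6}
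$$

*for all $\beta$, $X\in\mathcal X$ and $Y\in\mathcal Y$. Then*

$$
J:=I(X^\circ;Z)+\log(m+1)\ \ge\ \Big(\frac12-\eta\Big)n\log\frac1\varepsilon.
$$

*Proof of Theorem 6, assuming Theorem 7* Draw $X_1,\dots,X_S$ independently from $\nu$. Choose a feasible point of the relaxation above $(X_s,X_sX_s^\top)_{s=1}^S$. Let $Z$ be its binary part, and let $\sigma_1,\dots,\sigma_m$ be its slacks, with $\sigma_0=1$. By independence,

$$
\sum_s I(X_s;Z)\le I(X_1,\dots,X_S;Z)\le k\log2.
$$

Fix a scenario $s$ with $I(X_s;Z)\le(k/S)\log2$.

For $Y=(a,b)\in\mathcal Y$, put $\bar a=(a,-1)$ and

$$
F_Y=\langle\bar a\bar a^\top,w^s\rangle-2b\langle\bar a,y^s\rangle+b^2.
$$

This affine function is a square on $\Gamma$, and it equals $t(X_s,Y)^2$ at the chosen point. Its coefficients, excluding the constant, have absolute sum at most $2n+6\sqrt{2n}\le11n$. Accuracy therefore gives

$$
F_Y\ge-11n\varepsilon\ge-\omega^2/2\quad\text{on }R. \tag{7}
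$$

Fixing the binary variables to a feasible value $\beta$ leaves a polyhedron. By Proposition 2, $F_Y+\omega^2=\sum_i v_{\beta,i}(Y)\sigma_i$ on this polyhedron. Define

$$
u^\circ_{\beta,i}(X)=\mathbb E\big[\mathbf 1\{Z=\beta\}\sigma_i\mid X_s=X\big]
$$

by integration over the other scenarios. If $v_{\beta,i}$ vanishes identically, set $u^\circ_{\beta,i}=0$ instead. In all other cases the integrand is bounded, since $t^2+\omega^2\le26$ on $\mathcal X\times\mathcal Y$. Now (6) holds, and Theorem 7 gives (2). □

The next three subsections prove Theorem 7. It suffices to obtain the constant $\frac12-2\eta$ for $0<\eta<\frac14$.

### 4.2 A distribution on nearly incident pairs

Set

$$
K=\lceil\exp(4/\eta)\rceil,\qquad \theta=\frac{\eta}{10^6K^4},\qquad N=2\Big\lceil\frac{20\log K}{\theta}\Big\rceil.
$$

Choose an integer $g\ge3$ so large that

$$
\frac{40K^2N^2}{\theta\sqrt g}\le\frac\eta8, \tag{8}
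$$

and that the density of $\sqrt g\langle e,e'\rangle$ in Lemma 4 is at least $1/10$ on $[-1,1]$. The latter is possible because this density converges uniformly on $[-1,1]$ to the standard normal density. All four constants depend only on $\eta$, and we assume $n>g$.

For an integer $L\ge1$, put

$$
\delta=K^{-L-1}/\sqrt g,\qquad \omega=\theta\delta.
$$

Take the largest $L$ with $\omega^2\ge40n\varepsilon$. It exists when $C$ is large enough, and

$$
40n\varepsilon\le\omega^2<40K^2n\varepsilon. \tag{9}
$$

Let $\kappa(\zeta)=\exp(-|\zeta|/\omega)/(2\omega)$. Draw $(X^\circ,\zeta,Y)$ from $\mathcal X\times\mathbb R\times\mathcal Y$ with density

$$
M_0^{-1}\,\kappa(\zeta)\,\big(t(X^\circ,Y)^2+\omega^2\big)\,\mathbf 1\{\delta\le t(X^\circ,Y)-\zeta\le2\delta\},
$$

where $M_0$ is the normalising constant. We define $\nu$ to be the law of $X^\circ$. It does not depend on the factorisation.

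Given (6), draw an index $\Pi=(Z,i)$, choosing $\pi$ with conditional probability $u^\circ_\pi(X^\circ)v_\pi(Y)/(t(X^\circ,Y)^2+\omega^2)$. Put $X=X^\circ+(0,\zeta)$. The law of $Z$ given $(X^\circ,\zeta,Y)$ is $P(\,\cdot\mid X^\circ)$, so

$$
I(X,Y;\Pi)\le J. \tag{10}
$$

Discard the indices for which one factor vanishes identically. The remaining factors are bounded. Extend them by zero outside $\mathcal X$ and $\mathcal Y$, and define

$$
u_\pi(x,z)=\int\kappa(\zeta)\,u^\circ_\pi(x,z-\zeta)\,d\zeta.
$$

Writing $t=t(X,Y)$, the triple $(\Pi,X,Y)$ has density

$$
M_0^{-1}\,u_\pi(X)\,v_\pi(Y)\,\mathbf 1\{\delta\le t\le2\delta\}. \tag{11}
$$

The purpose of the convolution is the inequality

$$
u_\pi(x,z')\le\exp(|z-z'|/\omega)\,u_\pi(x,z). \tag{12}
$$

Let $M(X,Y)=\sum_\pi u_\pi(X)v_\pi(Y)$, and let $V$ be the square of the volume of the unit ball of $\mathbb R^d$. Comparison with the inscribed cube gives $V\ge d^{-d}$.

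**Lemma 8** *We have $M\le t^2+3\omega^2$, and*

$$
M_0\ge V\delta^3,\qquad \iint_{|t|\le\omega}M\le14V\omega^3,\qquad \iint M\le312V.
$$

*Proof* The function $M$ vanishes unless $|x|\le1$ and $Y\in\mathcal Y$. In that case, (6) gives

$$
M=\int\kappa(\zeta)\,\mathbf 1\{|z-\zeta|\le1\}\,\big((t+\zeta)^2+\omega^2\big)\,d\zeta.
$$

The pointwise bound follows because $\kappa$ has mean zero and variance $2\omega^2$.

For the first two integrals, replace the variable $b$ by $t$. If $0\le\zeta\le\frac12$, $|z-\zeta|\le1$ and $\delta\le t\le2\delta$, then $|b|\le3$ holds automatically. These values of $\zeta$ have $\kappa$-mass at least $0.4$. Hence $M_0\ge0.8V\int_\delta^{2\delta}t^2dt\ge V\delta^3$.

The second integral is at most $2V\int_{-\omega}^{\omega}(t^2+3\omega^2)\,dt\le14V\omega^3$. Finally, convolution preserves total mass, and $\mathcal X\times\mathcal Y$ has volume $12V$. The last integral is thus at most $26\cdot12V$. □

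The next lemma shows that a small $J$ leaves much entropy on the two sides together. Its middle step is a weighted form of a known inequality for covers by rectangles [22].

**Lemma 9** *Under (11),*

$$
h(x\mid Y,t,\Pi)+h(a\mid X,t,\Pi)\ \ge\ \log V-J-2\log(1/\delta)-8.
$$

*Proof* By Lemma 8, the density of $(X,Y)$ is at most $7/(V\delta)$. With (10), this gives

$$
H:=h(X,Y\mid\Pi)\ge\log(V\delta/7)-J.
$$

All variables have finite variance, so this bound and the chain rule show that the entropies used here and below are finite.

Apply Gibbs' inequality with the densities $u_\pi/\|u_\pi\|_1$ and $v_\pi/\|v_\pi\|_1$. Writing $P_\pi=\mathbb P(\Pi=\pi)$, and using (11) and Jensen's inequality, we obtain

$$
h(X\mid\Pi)+h(Y\mid\Pi)\le H+\mathbb E\log\frac{\|u_\Pi\|_1\|v_\Pi\|_1}{M_0P_\Pi}\le H+\log\frac{\iint M}{M_0}\le H+\log\frac{312}{\delta^3}.
$$

Therefore $h(X\mid Y,\Pi)+h(Y\mid X,\Pi)\ge H-\log(312/\delta^3)$.

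For fixed $Y$, the map $(x,z)\mapsto(x,t)$ preserves volume, and $t$ lies in an interval of length $\delta$. Thus $h(x\mid Y,t,\Pi)\ge h(X\mid Y,\Pi)+\log(1/\delta)$. The same argument applies to $a$. The claim follows since $\log(7\cdot312)<8$. □

### 4.3 Moves that preserve the residual

For $q,q'\in\mathbb R^d$, define

$$
X\oplus_a q=(x+q,\ z+\langle a,q\rangle),\qquad Y\oplus_x q'=(a+q',\ b+\langle q',x\rangle).
$$

Either move alone leaves the residual unchanged. When both are made,

$$
t(X\oplus_a q,\ Y\oplus_x q')=t(X,Y)+\langle q,q'\rangle. \tag{13}
$$

If both sides can move by suitable amounts, they can therefore reach a residual close to zero, where $M$ has very little mass. We now make this conflict quantitative.

Fix integers $i,i'\ge0$ with $i+i'=d-g$. Independently of $(\Pi,X,Y)$, choose a uniformly random orthogonal decomposition

$$
\mathbb R^d=E+G+E',\qquad \dim E=i,\quad\dim G=g,\quad\dim E'=i'.
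$$

Then choose independent uniform unit vectors $e,e'\in G$. For $0\le j\le L$, put $\rho_j=2K^{-j}$ and

$$
U_j=\int_{|r|\le\rho_j}\int_E u_\Pi\big(X\oplus_a(q+re)\big)\,dq\,dr,\qquad
U'_j=\int_{|r'|\le\rho_j}\int_{E'}v_\Pi\big(Y\oplus_x(q'+r'e')\big)\,dq'\,dr'.
$$

An integral over the zero subspace means evaluation at zero.

These quantities are conditional masses. Given $(\Pi,Y,t)$, the density of $x$ is proportional to $u_\Pi(x,\langle a,x\rangle-b-t)$. Condition further on $E$, $e$ and the component of $x$ orthogonal to $E+\mathbb Re$, and let $\varphi$ be the resulting density of $\xi=\langle x,e\rangle$. Since $|\xi|\le1$ and $\rho_0=2$,

$$
\varphi[\xi;\rho_j]=U_j/U_0. \tag{14}
$$

The analogous statement holds for $\langle a,e'\rangle$ and $U_j'$, with $X$ in place of $Y$. In particular, all these masses are positive almost surely.

We say that *$X$ branches at scale $j$* if $U_j\ge2U_{j+1}$, and that *$Y$ branches at scale $j$* if $U'_j\ge2U'_{j+1}$.

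**Proposition 10** *Let $j,j'\ge0$ with $j+j'=L-1$. The probability that $X$ branches at scale $j$ and $Y$ branches at scale $j'$ is at most $\eta$.*

*Proof* Given all previous choices, draw $(q,r)\in E\times[-\rho_j,\rho_j]$ and $(q',r')\in E'\times[-\rho_{j'},\rho_{j'}]$ independently, with respective densities

$$
u_\Pi\big(X\oplus_a(q+re)\big)/U_j,\qquad v_\Pi\big(Y\oplus_x(q'+r'e')\big)/U'_{j'}.
$$

Call the moved points $X'=(x',z')$ and $Y'=(a',b')$, and put $c=\langle e,e'\rangle$. By (13) and orthogonality, their residual is $t'=t+rr'c$. Define the events

$$
\mathcal F=\{|r|>\rho_{j+1},\ |r'|>\rho_{j'+1}\},\qquad \mathcal H=\mathcal F\cap\{|t'|\le\omega\}.
$$

When both sides branch, $\mathcal F$ has conditional probability at least $1/4$. It is therefore enough to prove $\mathbb P(\mathcal F)\le\eta/4$. Note that on $\mathcal F$,

$$
4\sqrt g\,\delta\le|rr'|\le4K^2\sqrt g\,\delta. \tag{15}
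$$

*Step 1: a lower bound for $\mathbb P(\mathcal H)$.* Condition on $(\Pi,X,Y,E,E')$. The pairs $(e,r)$ and $(e',r')$ are then independent, and $e,e'$ are uniform on the sphere of $G$.

Split the set $\rho_{j+1}<|r|\le\rho_j$ into $N$ intervals, on each of which the sign is constant and $\log|r|$ varies by at most $\theta/20$. Do the same for $r'$. Fix one interval $D$ for $r$ and one interval $D'$ for $r'$. Let $\mu$ be the product of a point of $D$ and a point of $D'$. Then $|rr'/\mu-1|\le\theta/6$ on $D\times D'$.

Let $T=\{c:|t+\mu c|\le\omega/2\}$. For $c\in T$ we have $|\mu c|\le3\delta$. Hence, on $D\times D'$,

$$
|t+rr'c|\le\omega/2+3\delta\theta/6=\omega.
$$

By (15), the interval $\sqrt g\,T$ lies in $[-1,1]$ and has length at least $\theta/(4K^2)$. Thus $\mathbb P(c\in T)\ge\theta/(40K^2)$.

Apply Lemma 4 with $f(e)=\mathbb P(r\in D\mid e)$ and $f'(e')=\mathbb P(r'\in D'\mid e')$. Summing over the $N^2$ pairs of intervals and removing the conditioning gives

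$$
\mathbb P(\mathcal H)\ge\frac{\theta}{40K^2}\,\mathbb P(\mathcal F)-\frac{N^2}{\sqrt g}. \tag{16}
$$

*Step 2: an upper bound for $\mathbb P(\mathcal H)$.* Now condition only on $(E,E',e,e')$. On $\mathcal H$ we have $|rr'c|\le3\delta$ and $|rr'|\ge\rho_j\rho_{j'}/K^2$. We may therefore assume that

$$
|c|\,\rho_j\rho_{j'}\le3K^2\delta, \tag{17}
$$

since otherwise $\mathcal H$ cannot occur.

The joint density of $(\Pi,X,Y,q,r,q',r')$ is at most

$$
M_0^{-1}\,u_\pi(X')v_\pi(Y')\,\frac{u_\pi(X)}{U_j}\,\frac{v_\pi(Y)}{U'_{j'}}.
$$

For fixed $(q,r,q',r')$, the map $(X,Y)\mapsto(X',Y')$ is affine with determinant one. Changing variables gives

$$
\mathbb P(\mathcal H\mid E,E',e,e')\le\frac1{M_0}\sum_\pi\iint_{|t'|\le\omega}u_\pi(X')v_\pi(Y')\,\Lambda_\pi(X',Y')\,dX'dY'. \tag{18}
$$

Here $\Lambda_\pi(X',Y')$ is the integral of the product of the two quotients over $(q,r,q',r')$, with $X',Y'$ held fixed. We claim that $\Lambda_\pi\le120K^2/\theta$.

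Inverting the moves gives

$$
X=\big(x'-q-re,\ \ z'-\langle a',q+re\rangle+rr'c\big),
$$

and, for $q_1\in E$ and $r_1\in\mathbb R$,

$$
\langle a,q_1+r_1e\rangle=\langle a',q_1+r_1e\rangle-r_1r'c.
$$

Define

$$
\psi_{r'}(r_1)=\int_Eu_\pi\big(x'+q_1+r_1e,\ \ z'+\langle a',q_1+r_1e\rangle-r_1r'c\big)\,dq_1.
$$

The two identities show that $U_j=\psi_{r'}[-r;\rho_j]$. They also show that $u_\pi(X)/U_j$ does not depend on $q'$, and that its integral over $q$ is

$$
\alpha(r,r')=\frac{\psi_{r'}(-r)}{\psi_{r'}[-r;\rho_j]}.
$$

Symmetrically, $v_\pi(Y)/U'_{j'}$ does not depend on $q$. Its integral $\alpha'(r,r')$ over $q'$ has the same form, with the roles of $r$ and $r'$ exchanged. Hence $\Lambda_\pi=\iint\alpha\alpha'\,dr\,dr'$. The case of (3) in which the integer equals one gives

$$
\int_{|r|\le\rho_j}\alpha(r,r')\,dr\le2\ \text{ for each }r',\qquad
\int_{|r'|\le\rho_{j'}}\alpha'(r,r')\,dr'\le2\ \text{ for each }r. \tag{19}
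$$

We now use (12). The numerator of $\alpha$ involves $|r_1|\le\rho_j$, and its denominator involves $|r_1|\le2\rho_j$. Changing $r'$ by $\Delta$ therefore changes $\alpha$ by a factor of at most $\exp(3\rho_j|c||\Delta|/\omega)$.

Divide $[-\rho_{j'},\rho_{j'}]$ into $N'=\lceil9K^2/\theta\rceil$ equal intervals with midpoints $r'_l$. By (17), replacing $r'$ by the nearest midpoint changes $\alpha$ by a factor of at most $\exp(1)<3$. Thus $\alpha(r,r')\le3\sum_l\alpha(r,r'_l)$. Integrating first over $r'$ and then over $r$, we obtain from (19)

$$
\Lambda_\pi\le12N'\le120K^2/\theta,
$$

as claimed. Lemma 8 and (18) now give

$$
\mathbb P(\mathcal H)\le\frac{120K^2}{\theta}\cdot\frac{14V\omega^3}{V\delta^3}=1680K^2\theta^2. \tag{20}
$$

*Step 3: comparison.* By (16), (20), (8) and the choice of $\theta$,

$$
\mathbb P(\mathcal F)\le67200K^4\theta+\frac{40K^2N^2}{\theta\sqrt g}\le\frac\eta4. \qquad\square
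$$

### 4.4 Summation over scales and directions

Let $e_1,\dots,e_d$ be a uniformly random orthonormal basis, independent of $(\Pi,X,Y)$. For $0\le i<d$, define

$$
A_i=h\big(\langle x,e_{i+1}\rangle\ \big|\ (\langle x,e_l\rangle)_{l>i+1},\ Y,\ t,\ \Pi,\ e_1,\dots,e_d\big).
$$

Define $A'_i$ in the same way, with $a$ in place of $x$ and $X$ in place of $Y$. Each of these entropies is at most $\log2$. By the chain rule,

$$
\sum_{i=0}^{d-1}A_i=h(x\mid Y,t,\Pi),\qquad\sum_{i=0}^{d-1}A'_i=h(a\mid X,t,\Pi). \tag{21}
$$

**Proposition 11** *If $i+i'=d-g$, then $A_i+A'_{i'}\le\log16-(1-2\eta)L\log K$.*

*Proof* The pair $(E,e)$ of Sect. 4.3 has the same law as $(\operatorname{span}(e_1,\dots,e_i),e_{i+1})$. Thus $A_i$ is the expected entropy of the density $\varphi$ in (14). Put $R_j=U_j/U_{j+1}$. Lemma 3 gives

$$
\mathbb ER_j\le2K,\qquad A_i\le\log(4K^{-L})+\sum_{j=0}^{L-1}\mathbb E\log R_j.
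$$

Let $\gamma_j$ be the probability that $X$ branches at scale $j$. If it does not branch, then $\log R_j\le\log2$. In all cases $\log R_j\le\log K+R_j/(2K)$. Hence $\mathbb E\log R_j\le\gamma_j\log K+2$.

The same estimates hold for $A'_{i'}$, with the branching probabilities $\gamma'_j$ of $Y$. Proposition 10 gives $\gamma_j+\gamma'_{L-1-j}\le1+\eta$. Therefore

$$
A_i+A'_{i'}\le\log16-2L\log K+(1+\eta)L\log K+4L.
$$

The claim follows since $4\le\eta\log K$. □

*Proof of Theorem 7* Sum Proposition 11 over the $n-g$ pairs with $i+i'=d-g$. Bound each of the remaining $2(g-1)$ terms in (21) by $\log2$. Lemma 9 then yields

$$
J\ge(n-g)\big((1-2\eta)L\log K-\log16\big)-2g\log2+\log V-2\log(1/\delta)-8.
$$

We have $L\log K=\log(1/\omega)-\log(K\sqrt g/\theta)$, as well as $\delta\ge\omega$ and $\log V\ge-n\log n$. By (9), there is a constant $C_1$, depending only on $\eta$, such that

$$
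J\ge\Big(\frac12-\eta\Big)n\log\frac1\varepsilon-C_1\log\frac1\varepsilon-C_1n\log n.
$$

If $C\ge2C_1/\eta$, $n\ge C$ and $\varepsilon\le n^{-C}$, the two subtracted terms total at most $\eta n\log(1/\varepsilon)$. This gives the constant $\frac12-2\eta$, as required. □

### 4.5 Motivating example: part 2

In Sect. 2.1, passing to the convex hull removed all binary variables at logarithmic cost. By Theorem 6, when $n$ is large and $m=\varepsilon^{-o(n)}$, no such device can remove more than a vanishing fraction of the binary variables used by Theorem 5 with $q=0$.

The difference appears in Step 1 of Proposition 10. On a line, $\langle e,e'\rangle=\pm1$, and step lengths can be arranged so that $t+rr'\langle e,e'\rangle$ avoids zero. In high dimension, Lemma 4 prevents this.

## 5 Consequences

We first return to the setting of [1]. Consider scenarios whose continuous linking variables are constrained to equal the entries of $(y,yy^\top)$, with $y\in[-1,1]^n$. Their terms in the Lagrangian dual function are the terms of (1), with the multipliers as coefficients. Definition 1 then asks for a uniformly accurate dual function.

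**Corollary 12** *For every $\eta>0$ there is a constant $C$ such that the following holds for $n\ge C$ and $p\le-C\log_2n$. Every $2^p$-accurate relaxation with $m+1\le2^{\eta n|p|}$ has at least $(\frac12-2\eta)Sn|p|$ binary variables.*

*Proof* Put $\varepsilon=2^p$ in Theorem 6. □

RNMDT uses $Sn|p|$ binary variables, so it is asymptotically within a factor of two of every relaxation in this size range. Double discretisation recovers that factor.

Convex quadratic constraints do not change the conclusion. A second-order cone of dimension $D$ can be represented with fewer than $D$ three-dimensional cones [9], so we count cones of dimension three.

**Corollary 13** *Theorem 6 remains true, with a larger constant $C$, if each of the $m$ constraints may be either a linear inequality or a three-dimensional second-order cone constraint.*

*Proof* We may assume $1\le m\le\varepsilon^{-n}$. We follow the proof of Theorem 6 and fix a feasible binary vector. Write each cone constraint as $B_i\succeq0$, with $B_i$ an affine symmetric matrix of order two. Regard linear inequalities as matrices of order one.

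If a matrix of order two is singular at every feasible point, its feasible values lie on one ray. Replace that constraint by equations and a linear inequality. The remaining matrices of order two are then simultaneously positive definite at some feasible point. Conic duality and (7) give

$$
F_Y+\omega^2/2=v_0(Y)+\sum_{i=1}^m\operatorname{tr}\big(B_iV_i(Y)\big),\qquad v_0(Y)\ge0,\quad V_i(Y)\succeq0.
$$

Consider only the feasible points chosen above tuples from $\mathcal X$. At these points, every trace lies in $[0,26]$.

If the values of $B_i$, or those of $V_i$, lie on one ray, the trace is already a product of two nonnegative functions. Otherwise both convex hulls contain a positive definite matrix, so both families are bounded. We then rescale, as in [13]. After a congruence, the identity maximises the determinant on the closed convex hull of the values of $B_i$. First-order optimality gives $\operatorname{tr}B_i\le2$, and the bound on the traces gives $\operatorname{tr}V_i\le26$.

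By [9], there is a lifted polyhedron with $O(\log(m/\varepsilon))$ inequalities whose projection contains $\{B\succeq0:\operatorname{tr}B\le2\}$ and consists of matrices with eigenvalues at least $-\omega^2/(52m)$. Proposition 2 therefore writes $\operatorname{tr}(B_iV_i)+\omega^2/(2m)$ as a sum of $O(\log(m/\varepsilon))$ nonnegative products.

Summing over $i$ and integrating over the other scenarios gives (6) with $O(m\log(m/\varepsilon))$ terms. This adds $O(\log n+\log\log(1/\varepsilon))$ to $J$. Applying Theorem 7 with $\eta/2$ absorbs the addition. □

The last consequence involves no binary variables. Let $\mathcal D$ be the set of positive semidefinite matrices of order $n+1$ and trace one.

**Corollary 14** *For every $\eta>0$ there is a constant $C$ such that the following holds for $n\ge C$ and $0<\varepsilon\le n^{-C}$. Suppose that the projection of a polyhedron with $m$ inequalities contains $\mathcal D$ and consists of symmetric matrices with eigenvalues at least $-\varepsilon$. Then*

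$$
m+2\ge\varepsilon^{-(1/2-\eta)n}.
$$

*Conversely, $(18/\varepsilon)^{(n+1)/2}$ inequalities suffice without auxiliary variables.*

*Proof* For $X\in\mathcal X$ and $Y\in\mathcal Y$, put $\bar y=(x,z,1)$ and $c=(a,-1,-b)$. Then $|\bar y|^2\le3$ and $|c|^2\le11$. The function $W\mapsto c^\top Wc+11\varepsilon$ is nonnegative on the projection.

Apply Proposition 2 above $W=\bar y\bar y^\top/|\bar y|^2$, multiply by $|\bar y|^2$, and add the nonnegative term $\omega^2-11\varepsilon|\bar y|^2$. This factorises $t^2+\omega^2$ with $m+2$ terms. Theorem 7, with constant $Z$, gives the lower bound.

For the converse, take a $\sqrt{\varepsilon/2}$-net of the unit sphere with at most $(18/\varepsilon)^{(n+1)/2}$ points. Impose $\operatorname{tr}W=1$ and $c^\top Wc\ge0$ for every $c$ in the net. Suppose that the least eigenvalue of $W$ is $-\lambda<0$. The net point nearest to a corresponding unit eigenvector gives

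$$
0\le-\lambda+\frac\varepsilon2\big(1+(n+1)\lambda\big).
$$

Since $(n+1)\varepsilon\le1$, this implies $\lambda\le\varepsilon$. □

## 6 Conclusions

For large dense scenarios and small errors, we determined the leading-order trade-off between binary variables and size in relaxations that only need to preserve optimal values. Each scenario requires about $\frac n2\log_2(1/\varepsilon)$ bits. To leading order, each bit is paid for either by one binary variable in that scenario or by doubling the size of the formulation.

The result has three limitations. First, the relaxation must serve all objectives. The bound does not apply to a formulation refined around one objective or one sequence of multipliers, such as the dynamic-precision scheme of [1, 2]. Second, a general integer variable with $D$ values is covered only by counting it as $\log_2D$ binary variables. Third, the proof uses only nonnegativity of squares, so it gives no bound for formulations with large semidefinite constraints.

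Whether the same trade-off holds with unrestricted integer variables or with semidefinite constraints remains open. We also do not know whether the term $\eta n$ in the exponent can be replaced by an absolute constant.

## A List of acronyms and abbreviations

- **BQP** Separable box-constrained quadratic program (1)
- **MIQCQP** Mixed-integer quadratically constrained quadratic programming
- **RNMDT** Reformulated normalised multiparametric disaggregation technique
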